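\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Pdec}{\P_{\mathrm{dec}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{An Elementary Proof of the Square Root Law for Covert
Communication over Many Rayleigh Fading Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A covert transmitter must reach its receiver without revealing to an
adversary that it is active. Ramtin, Goeckel, and Towsley showed that $n$
uses of a Rayleigh block fading channel carry $\Theta(\sqrt n)$ covert
bits when the number of blocks tends to infinity at any rate. Here the
covertness level is fixed, the legitimate users share a secret, and the
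transmitter does not know the fading. This paper gives a short,
self-contained proof of both bounds that uses no information measures or
special functions. The converse requires no calculation with the fading
distribution: the signal energies reaching the receiver and the adversary
have the same law up to scale, and that law cancels. Achievability uses
on-off keying and requires no channel knowledge at the receiver.
\end{abstract}

\section{Introduction}

In covert communication, Alice sends a message to Bob while an adversary,
Willie, tries to decide whether she is transmitting at all. The basic
question is how many bits Bob can recover from $n$ channel uses if
Willie's best test is to be little better than a guess. On additive white
Gaussian noise (AWGN) channels with a shared secret, the answer is
$\Theta(\sqrt n)$. This is the square root law of Bash, Goeckel, and
Towsley \cite{bash}; sharp constants under relative entropy constraints
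were found in \cite{bloch,wang}.

For memoryless noncoherent Rayleigh fading, \cite{tahmasbi} characterized
the covert capacity under a relative entropy constraint and conjectured
that on-off keying attains it. The conjecture was recently proved in
\cite{qi}, in a model with identically distributed links. At the other
extreme, \cite{liu} treats fading that is constant over the codeword, and
\cite{sobers} treats a fixed number of fading blocks with a jammer.

The closest work is that of Ramtin, Goeckel, and Towsley
\cite[Thms.~2 and~3]{ramtin}, whose result we reprove: the square root
law persists under Rayleigh block fading whenever the number of blocks
tends to infinity. Their lower bound estimates a relative entropy through
the exponential integral, discards deeply faded blocks, and adapts the
coding argument of \cite{bash} to the remaining ones. Their converse first
bounds the energy that Alice \emph{transmits}. This takes a blockwise
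Laplace transform over noise and fading, a Taylor expansion, and an
inequality covering all allocations of power to blocks. A mutual
information bound and Fano's inequality then convert energy into bits.

Our main simplification is that the transmitted energy need not be bounded
at all. Willie detects Alice when the energy he \emph{receives} is large,
and Bob fails when the energy he receives is small. The two energies have
the same distribution up to a constant factor, so adding the two bounds
eliminates the fading. For the lower bound, Alice sends rare pulses of
fixed amplitude, and Bob records only which of his samples are large. The
block structure then enters through a single covariance estimate, and deep
fades need no separate treatment.

The tools are standard. The secret random codebook and the Chebyshev
analysis of a power detector come from \cite{bash}. Sparse signaling
controlled by the second moment of a likelihood ratio appears in
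\cite{bloch,wang,tahmasbi}, and conditioning on Willie's fading appears in
\cite{sobers,ramtin}. Bob's error is split at a threshold as in
\cite{shannon}, and comparing a decoder with one that sees only noise is a
classical change of measure \cite{arimoto,ppv}. Our contribution is the
cancellation in the converse, which we have not seen elsewhere, and the
direct analysis of on-off keying for all block lengths.

Section~II sets up the model, and Section~III contains the complete proof.
Section~IV comments on the assumptions, and Section~V concludes.

\section{Problem Definition and Framework}

\subsection{System Overview}

We use the model of \cite{ramtin}. The $n$ channel uses form $M=M(n)$
blocks of length $n/M$. Willie and Bob are at distances $d_{a,w}$ and
$d_{a,b}$ from Alice, their noise variances are $\sigma_0^2$ and
$\sigma_b^2$, and the path loss exponent is $\alpha$. These constants are
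known to everyone. Divide each receiver's samples by the standard
deviation of his noise, and measure Alice's symbols $f_1,\dots,f_n$ in
units of $\sigma_0d_{a,w}^{\alpha/2}$. Willie and Bob then observe,
respectively,
\begin{equation}
Z_i=g_if_i+N_i^{(w)},\qquad V_i=\sqrt\kappa\,h_if_i+N_i^{(b)},
\end{equation}
where $\kappa=\sigma_0^2d_{a,w}^{\alpha}/(\sigma_b^2d_{a,b}^{\alpha})>0$.
Each noise sequence is i.i.d.\ $\CN(0,1)$. Each fading sequence, $g$ and
$h$, is constant on blocks, with i.i.d.\ $\CN(0,1)$ values across blocks.

Under $\mathrm H_0$, Alice is silent and $f=0$. Under $\mathrm H_1$, the
codeword $f$ is a function of a uniform message $W\in\{1,\dots,K\}$ and of
a key of unrestricted length, known to Bob but not to Willie. Any
randomness used in encoding or decoding is included in the key. The
message, key, fading, and noise are independent.

Thus the codebook may be secret, and Alice does not see the fading. Both
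conventions are implicit in \cite{ramtin}, where Willie's distribution is
averaged over a random codebook and the codeword is held fixed while the
fading is averaged.

\subsection{Covert Rate Asymptotics and Objectives}

Let $\P_0$ and $\P_1$ be the laws of Willie's observation under the two
hypotheses. The error of a test is the sum $\P_E=\P_{FA}+\P_{MD}$ of its
false alarm and missed detection probabilities. A scheme is
\emph{$\epsilon$-covert} if every test has $\P_E\ge1-\epsilon$. Bob's
error probability, averaged over message, key, and channel, is $\Pdec$.

We seek the largest order of $\log K$ for which an $\epsilon$-covert
scheme can have $\Pdec\to0$. As in \cite{bash}, $\epsilon\in(0,1)$ is
arbitrary but fixed, and implied constants may depend on it. Section~IV
shows that this order of quantifiers is necessary. Logarithms are natural.

\section{Main Results}

We record two Gaussian computations and then prove the lower and upper
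bounds in turn.

\subsection{Preliminaries}

\begin{lemma}\label{lem}
Let $N\sim\CN(0,I_n)$, and fix $u\in\mathbb C^n$.
\begin{enumerate}
\item[(a)] $\|u+N\|^2$ has mean $n+\|u\|^2$ and variance $n+2\|u\|^2$.
\item[(b)] The ratio $L_u$ of the density of $u+N$ to that of $N$
satisfies $\E[L_u(N)^2]=e^{2\|u\|^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $G=2\,\mathrm{Re}\langle N,u\rangle\sim\mathcal N(0,2\|u\|^2)$. Then
$\|u+N\|^2=\|u\|^2+G+\|N\|^2$. The last term has mean and variance $n$,
and it is uncorrelated with $G$ by the symmetry $N\mapsto-N$. This gives
(a). For (b), $L_u(N)=e^{G-\|u\|^2}$ and $\E[e^{2G}]=e^{4\|u\|^2}$.
\end{proof}

We also use the elementary inequality
\begin{equation}\label{eq:exp}
e^x\le1+x+x^2,\qquad |x|\le1.
\end{equation}

\subsection{Lower Bound}

\begin{theorem}[Lower bound]\label{th:ach}
In the model of Section~II, suppose $M(n)\to\infty$ and fix
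$\epsilon\in(0,1)$. There are $\epsilon$-covert schemes with
$\log K=\Omega(\sqrt n)$ and $\Pdec\to0$. Bob need not know the fading,
and Willie may know both $\P_1$ and his fading $g$.
\end{theorem}

\begin{proof}
Set $q=\epsilon/\sqrt{2n}$ and $v=nq(1-q)$, so that
$v\sim\epsilon\sqrt{n/2}$. The key is a $K\times n$ array $(X_{m,i})$ of
i.i.d.\ Bernoulli$(q)$ variables. Alice sends $f_i=X_{W,i}/2$. Bob sets
$Y_i=\mathbf 1\{|V_i|^2>1\}$ and outputs a message with the largest score
\[
T_m=\sum_{i=1}^n(X_{m,i}-q)Y_i .
\]

\emph{Covertness.} Condition on $g$. Willie's samples are then
independent under either hypothesis, with likelihood ratio
\[
\Lambda=\prod_{i=1}^n\big(1-q+qL_{g_i/2}(Z_i)\big).
\]
Under $\mathrm H_0$, factor $i$ has mean $1$ and, by Lemma~\ref{lem}(b),
variance $r_i=q^2(e^{|g_i|^2/2}-1)$. With $R=\sum_ir_i$,
\[
\E_0[(\Lambda-1)^2\mid g]=\prod_i(1+r_i)-1\le e^R-1 .
\]
Suppose Willie raises an alarm with probability $\phi(Z,g)\in[0,1]$. By
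Cauchy--Schwarz and \eqref{eq:exp},
\[
\E_0[\phi\cdot(\Lambda-1)\mid g]
\le\min\big\{1,\sqrt{e^R-1}\big\}\le\sqrt{2R}.
\]
The average of the left side over $g$ is $1-\P_E$. Since $|g_i|^2$ is
exponential with mean $1$, we have $\E[e^{|g_i|^2/2}]=2$ and
$\E[R]=nq^2$. Hence $1-\P_E\le\sqrt{2\E[R]}=\epsilon$.

\emph{The correct score.} By symmetry, assume $W=1$. Given $X_{1,i}=0$,
the sample $V_i$ is $\CN(0,1)$; given $X_{1,i}=1$, it is
$\CN(0,1+\kappa/4)$. A pulse therefore raises the probability of $Y_i=1$
by the constant
\[
\gamma=e^{-1/(1+\kappa/4)}-e^{-1}\in(0,1).
\]
So each $U_i=(X_{1,i}-q)Y_i$ has mean $\gamma q(1-q)$, and
$\E[T_1]=\gamma v$.

Terms $U_i$ in different blocks are independent. Since
$|U_i|\le|X_{1,i}-q|$, we have $\Var(U_i)\le q(1-q)$ and, for $i\ne j$,
\[
\Cov(U_i,U_j)\le\E[U_iU_j]\le\big(\E|X_{1,1}-q|\big)^2=4q^2(1-q)^2 .
\]
At most $n^2/M$ ordered pairs share a block, so
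$\Var(T_1)\le v+4v^2/M$. Chebyshev's inequality gives
\begin{equation}\label{eq:true}
\P(T_1\le\gamma v/2)\le\frac{4}{\gamma^2v}+\frac{16}{\gamma^2M}.
\end{equation}

\emph{The other scores.} For $m\ne1$, row $m$ of the key is independent
of $Y$. With $\theta=\gamma/4$, inequality \eqref{eq:exp} gives
\[
\E[e^{\theta T_m}\mid Y]\le\big(1+\theta^2q(1-q)\big)^n\le e^{\theta^2v}.
\]
By Markov's inequality,
\begin{equation}\label{eq:false}
\P(T_m\ge\gamma v/2)\le e^{\theta^2v-\theta\gamma v/2}=e^{-\gamma^2v/16}.
\end{equation}

Take $K=\lceil e^{\gamma^2v/32}\rceil$, so that $\log K=\Omega(\sqrt n)$.
Bob is correct unless the event in \eqref{eq:true} or one of the $K-1$
events in \eqref{eq:false} occurs. Therefore
\begin{equation}\label{eq:dec}
\Pdec\le\frac{4}{\gamma^2v}+\frac{16}{\gamma^2M}+e^{-\gamma^2v/32},
\end{equation}
which tends to zero.
\end{proof}

\subsection{Converse (Upper Bound)}

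\begin{theorem}[Upper bound]\label{th:conv}
In the model of Section~II, with any $M$, suppose a scheme is
$\epsilon$-covert and has $\Pdec\le\delta$, where
$\eta=1-\epsilon-\delta>0$. Then
\begin{equation}\label{eq:conv}
\log K\le\frac{48\kappa}{\eta}\sqrt n+2\log\frac2\eta .
\end{equation}
In particular, reliable covert schemes carry $\mathcal O(\sqrt n)$ bits.
The bound holds even if Bob knows his fading $h$ and covertness is
required only against power detectors, which use neither $\P_1$ nor $g$.
\end{theorem}

\begin{proof}
Under $\mathrm H_1$, the signal energies reaching Willie and Bob are
\[
S_w=\sum_i|g_if_i|^2,\qquad S_b=\kappa\sum_i|h_if_i|^2 .
\]
The sequences $g$ and $h$ have the same law and are independent of $f$.
Hence
\begin{equation}\label{eq:law}
S_b\ \text{and}\ \kappa S_w\ \text{have the same distribution.}
\end{equation}

\emph{Willie succeeds when $S_w$ is large.} For $t>0$, let him raise an
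alarm when $\|Z\|^2>n+t$. Lemma~\ref{lem}(a) and Chebyshev's inequality
give $\P_{FA}\le n/t^2$. Likewise, given any $f$ and $g$ with $S_w>2t$, he
misses with probability at most
\[
\frac{n+2S_w}{(S_w-t)^2}\le\frac n{t^2}+\frac8{S_w}
\le\frac n{t^2}+\frac4t .
\]
Thus
\begin{equation}\label{eq:willie}
\P_E\le\P(S_w\le2t)+\frac{2n}{t^2}+\frac4t .
\end{equation}

\emph{Bob fails when $S_b$ is small.} Condition on the key and on $h$.
Message $m$ then produces the observation $u_m+N$, with $u_m$ fixed and
$N\sim\CN(0,I_n)$, and Bob has disjoint decoding regions $D_1,\dots,D_K$.
If $\|u_m\|^2\le s$, Cauchy--Schwarz and Lemma~\ref{lem}(b) give
\begin{align*}
\P(u_m+N\in D_m)&=\E\big[L_{u_m}(N)\mathbf 1\{N\in D_m\}\big]\\
&\le e^s\sqrt{\P(N\in D_m)} .
\end{align*}
The probabilities $\P(N\in D_m)$ sum to at most $1$, so their square roots
average to at most $1/\sqrt K$. Since $S_b=\|u_W\|^2$, averaging over the
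message, key, and fading yields
\begin{equation}\label{eq:bob}
1-\Pdec\le\P(S_b>s)+e^s/\sqrt K .
\end{equation}

\emph{The fading cancels.} Take $s=2\kappa t$. By \eqref{eq:law}, the
probabilities on the right sides of \eqref{eq:willie} and \eqref{eq:bob}
sum to $1$. Adding the two inequalities gives
\[
\eta\le\P_E-\Pdec\le\frac{2n}{t^2}+\frac4t+\frac{e^{2\kappa t}}{\sqrt K}.
\]
For $t=12\sqrt n/\eta$, the first two terms on the right total at most
$\eta^2/72+\eta/3\le\eta/2$. Hence $\sqrt K\le(2/\eta)e^{2\kappa t}$,
which is \eqref{eq:conv}. Willie's threshold depends only on $n$ and
$\eta$.
\end{proof}

\section{Discussion}

Nothing in this section is needed for the proofs above.

\emph{Other fading laws.} The converse uses the fading distribution only
through \eqref{eq:law}. Theorem~\ref{th:conv} therefore holds for any two
fading sequences that have the same law and are independent of the
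message, key, and noise. This includes temporally correlated, Rician, and
Nakagami fading with a common law on the two links. For such links it
gives the converse half of extensions proposed in \cite{ramtin}.

\emph{The covertness level.} The definition in \cite{ramtin} could also be
read as requiring $\P_E\to1$, although the proof there uses power
$c/\sqrt n$ with $c$ fixed. Under that reading no scheme reliably carries
$\Omega(\sqrt n)$ bits.

Indeed, suppose $\log K\ge c\sqrt n$ with $c>0$ and $\Pdec\to0$, and put
$a=c/(8\kappa)$. By \eqref{eq:bob} with $s=c\sqrt n/4$ and by
\eqref{eq:law}, $\P(S_w>2a\sqrt n)\to1$. Given $f$ and $g$, the difference
$\|Z\|^2-\|N^{(w)}\|^2$ has mean $S_w$ and variance $2S_w$, so it exceeds
$a\sqrt n$ with probability tending to $1$. By the central limit theorem
for $\|N^{(w)}\|^2$, the test $\|Z\|^2>n$ has
\[
\limsup_{n\to\infty}\P_E\le\tfrac12+\Phi(-a)<1,
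\]
where $\Phi$ is the standard normal distribution function.

On the other hand, the covertness estimate and \eqref{eq:dec} hold for
every $n$ and $\epsilon$. If $\epsilon_n\to0$ while
$\epsilon_n\sqrt n\to\infty$ and $M(n)\to\infty$, the same scheme is
$\epsilon_n$-covert and reliably carries $\Omega(\epsilon_n\sqrt n)$ bits.

\section{Conclusion}

We gave an elementary proof of the $\Theta(\sqrt n)$ law of \cite{ramtin}
for Rayleigh block fading with a growing number of blocks, a fixed
covertness level, a shared secret, and no knowledge of the fading at
Alice. The law holds whether or not Willie knows $\P_1$, and whether or
not either receiver knows his own fading. The number of blocks appears
only in the term $16/(\gamma^2M)$ of Bob's error bound, and the converse
needs only that the two links fade according to the same law.

\end{document}
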